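# Admissible Covariance Matrix Estimators for Regularized Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regularized linear discriminant analysis (RLDA) replaces the inverse sample covariance matrix in Fisher's rule with an estimator $H(S)$. The NL-RLDA classifier of Mahadi et al. uses the nonlinear choice $S(S+\gamma I)^{-2}$. We ask which estimators give an admissible classifier, that is, one whose error probabilities cannot be lowered for all populations at once. We consider two Gaussian classes in dimension $p\ge2$ and a balanced training sample of size $n$. For $n>2p$, we prove that a continuous positive definite estimator is admissible if and only if it is a positive multiple of the gradient of a linear combination of minors of $S$. Necessity holds whenever $p\le n-2$. In that range, ridge with a constant parameter is the only admissible filter $f(S)$, and NL-RLDA is inadmissible even when its parameter is tuned on a grid. When $p\ge n$ grow proportionally, we give an explicit modification of NL-RLDA that lowers both error probabilities by a nonvanishing amount, uniformly over well-conditioned populations.

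## I. Introduction

Fisher's linear discriminant [1] requires the inverse of an estimated covariance matrix. This inverse is unreliable unless the training sample is much larger than the dimension. The usual remedy is linear shrinkage, or ridge regularization [2], [3], often with an intensity estimated from the sample covariance matrix [4]. Nonlinear transformations of the sample eigenvalues offer more flexibility [5], [6].

Mahadi, Ballal, Moinuddin, Al-Naffouri and Al-Saggaf [7] derived a nonlinear estimator from the classification score itself. They estimate the whitened observations by robust least squares and arrive at $S(S+\gamma I)^{-2}$. Their experiments show populations on which the resulting NL-RLDA classifier outperforms ridge. They leave open whether some classifier improves on NL-RLDA for every population, and which estimators are safe from such an improvement.

Much of the theory of RLDA concerns limiting error rates. Ridge is treated in [8], optimal nonlinear shrinkage for an isotropic random mean in [9], and spectral corrections in [10]. Dominance among spectral filters has been studied for regression [11]. The closest finite-sample results are classical. Das Gupta [12] and Kiefer and Schwartz [13] proved admissibility properties of the maximum-likelihood rule, which is Fisher's rule for equal sample sizes. Further admissible classification procedures appear in [14]. We know of no earlier characterization of the covariance estimators that yield admissible classifiers.

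Our contributions are the following:

- We give a necessary condition for admissibility, and construct a uniformly better classifier whenever it fails.
- We find all continuous solutions of this condition, with no equivariance or differentiability assumption, and prove that they are admissible when $n>2p$.
- We deduce that ridge is the only admissible scalar filter for $p\le n-2$. For $n>2p$, exactly $p$ admissible plug-in rules are invariant under rotations and rescaling.
- We prove that tuned NL-RLDA is inadmissible for $p\le n-2$, and improve it by a nonvanishing margin for $p\ge n$.

Several ideas are borrowed. The sufficiency proof adapts the priors of [13] and their device for removing a nuisance mean. Improving a rule conditionally on a sufficient statistic is in the spirit of [15]. The link between minors and functions affine in rank-one directions is familiar from null Lagrangians [16]. The high-dimensional modification is analogous to positive-part shrinkage [17].

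Section II gives the model. Section III states the results, Section IV evaluates an example, and Section V concludes. The proofs are in the appendices.

### A. Notations

The set of positive definite $p\times p$ matrices is $\mathbb S_{++}$. We write $a\parallel b$ when two vectors or matrices are linearly dependent. Gradients on symmetric matrices are taken with respect to the trace inner product. The polynomial $e_k$ is the $k$th elementary symmetric polynomial, and $e_k(W)$ is its value at the eigenvalues of $W$. The standard Gaussian distribution function is $\Phi$.

## II. Background

### A. Linear Discriminant Analysis (LDA)

We observe $n/2\ge2$ independent vectors from each of $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(\mu_1,\Sigma)$. The means and $\Sigma\in\mathbb S_{++}$ are unknown. Let $m_0,m_1$ be the sample means and $S$ the pooled sample covariance matrix. Put
$$\mu=\mu_0-\mu_1,\quad m=m_0-m_1,\quad \bar m=\frac{m_0+m_1}{2},\quad N=n-2,\quad W=NS.$$
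An independent observation $x$ comes from class 0 (label $y=1$) or class 1 (label $y=-1$).

A classifier is a measurable function $\delta$ of all the data with values in $[-1,1]$. It chooses class 0 with probability $(1+\delta)/2$. Its error probabilities, averaged over the training sample, are
$$\varepsilon_y(\delta)=\tfrac12\,(1-y\,\mathbb E_y\delta),\qquad y=\pm1.$$

The classifier is *admissible* if no other classifier has both errors at most as large at every parameter, with a strict inequality somewhere. We call it *strictly dominated* if another classifier has both errors strictly smaller whenever $\mu\ne0$, and the same errors when $\mu=0$.

Set $\eta=(n+1)^{-1/2}$ and
$$s=\frac{\sqrt n}{2}\,m,\qquad d=\sqrt{\frac n{n+1}}\,(x-\bar m),\qquad \zeta=\frac{n\bar m+x}{\sqrt{n+1}}.$$
An orthogonal transformation of the observations produces $(Y,s,d,\zeta)$, where $Y$ is $p\times N$ and $W=YY^T$. All columns are independent Gaussian vectors with covariance $\Sigma$. Those of $Y$ are centered, $\mathbb Es=\sqrt n\,\mu/2$, and $\mathbb E_yd=y\eta\,\mathbb Es$. For fixed $(\mu,\Sigma,y)$, the mean of $\zeta$ is arbitrary.

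Define
$$\Omega=\Sigma^{-1},\qquad\theta=\Omega\,\mathbb Es,\qquad T=W+ss^T+dd^T.$$
Then $X=(Y,s,d)\in\mathbb R^{p\times n}$ has density
$$C(\theta,\Omega)\exp\left\{-\tfrac12\operatorname{tr}(\Omega T)+\theta^Ts+y\eta\,\theta^Td\right\},\tag{1}$$
where $C$ is even in $\theta$ and does not depend on $y$.

### B. Regularized Linear Discriminant Analysis (RLDA)

For balanced classes, an estimator $H$ of the inverse covariance matrix gives the classifier
$$\delta_H=\operatorname{sign}\big(d^TH(W)s\big).\tag{2}$$
Multiplying $H$ by a positive scalar function does not change (2). We call $H$ admissible when $\delta_H$ is admissible among all classifiers.

Ridge uses $(W+\gamma I)^{-1}$, and NL-RLDA uses
$$f_\gamma(W)=W(W+\gamma I)^{-2}=\frac{\partial}{\partial\gamma}\big[\gamma(W+\gamma I)^{-1}\big].\tag{3}$$
Using $S$ in place of $W$ only rescales $\gamma$.

## III. The Admissible Regularized LDA Classifiers

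To motivate the results, let $p\le n-2$. For $V\in\mathbb S_{++}$ and $a,b\in\mathbb R^p$, consider two values of $(W,s,d)$:
$$(V+naa^T,\ a,\ b/\eta)\qquad\text{and}\qquad(V+nbb^T,\ b,\ a/\eta).\tag{4}$$
They have the same $T$, the same $s+\eta d$, and opposite values of $s-\eta d$. If we average (1) over the sign of $\theta$, they therefore carry identical evidence about the label.

The classifier (2), however, evaluates $H$ at different matrices in the two cases. Requiring its decisions to agree and letting $b\to0$ leads to
$$H(W+aa^T)\,a\ \parallel\ H(W)\,a\qquad\text{for all }W\in\mathbb S_{++},\ a\in\mathbb R^p.\tag{5}$$

### A. Interpretation of the condition

The matrix $W+ss^T$ is the total scatter of the training sample. Thus (5) says that the within-class scatter and the total scatter give the same discriminant direction. For Fisher's rule this is a textbook consequence of the Sherman–Morrison formula. We show that admissibility requires it of every continuous estimator.

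### B. Definitions

We call $P$ *determinantal* if $P=\nabla\Psi$, where $\Psi(W)$ is a linear combination of minors of $W$, and $P(W)\succ0$ on $\mathbb S_{++}$. The minors need not be principal.

For $\Gamma\succeq0$, the choice $\Psi=\det(W+\Gamma)$ gives a multiple of $(W+\Gamma)^{-1}$. The choice $\Psi=e_k$ gives the score
$$d^T\nabla e_k(W)\,s=\sum_{|J|=k}\det(W_{JJ})\;d_J^TW_{JJ}^{-1}s_J.\tag{6}$$
This combines Fisher's scores on all subsets of $k$ features. It is the nearest-mean rule for $k=1$ and Fisher's rule for $k=p$. Such determinant-weighted averages also occur in randomized linear algebra [18].

### C. Finite-Sample Performance

**Theorem 1.** Let $2\le p\le n-2$ and let $H:\mathbb S_{++}\to\mathbb S_{++}$ be continuous.

1. If (5) fails, then $\delta_H$ is strictly dominated.
2. Condition (5) holds if and only if $H=\Lambda P$, where $\Lambda$ is a positive continuous scalar function and $P$ is determinantal.

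*Proof:* See Appendix B.

**Theorem 2.** The classifier $\delta_H$ is admissible in each of the following cases:

1. $H$ is determinantal and $n>2p$.
2. $H(W)=P(W+\Gamma)$, with $P$ determinantal and $\Gamma\succ0$, for any $p$ and $n$.
3. $H(W)=(W+\Gamma)^{-1}$, with $\Gamma\succeq0$ and $p\le n-2$.

*Proof:* See Appendix C.

Hence, for $p\ge2$ and $n>2p$, **admissibility, condition (5), and the determinantal form are equivalent**. Case 3 contains the classical result for Fisher's rule and is included for completeness.

**Corollary 1.** Let $2\le p\le n-2$ and let $H:\mathbb S_{++}\to\mathbb S_{++}$ be continuous.

1. Suppose $H(OWO^T)=OH(W)O^T$ for all orthogonal $O$. Then (5) holds if and only if $H\parallel\sum_{k=1}^pc_k\nabla e_k$ for constants $c_k\ge0$, not all zero.
2. Suppose also that $H(tW)\parallel H(W)$ for $t>0$, and that $n>2p$. There are exactly $p$ admissible classifiers of this kind, namely those in (6).
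3. A scalar filter $H=f(W)$ is admissible if and only if $f(\lambda)=1/(\alpha+\beta\lambda)$ for constants $\alpha,\beta\ge0$, not both zero.
4. An estimator $(\alpha(W)I+\beta(W)W)^{-1}$ with continuous nonnegative coefficients is admissible if and only if the ratio $\alpha:\beta$ is constant.

*Proof:* See Appendix C.

Part 3 rules out (3) for every fixed $\gamma>0$. Part 4 rules out every nonconstant shrinkage intensity that is a continuous function of $S$. The diagonal estimator $\operatorname{diag}(W)^{-1}$ also violates (5).

### D. Setting the regularization parameter value

In [7], $\gamma$ is selected from a finite grid by minimizing an error estimate. That estimate depends on $(W,s)$ and is even in $s$. The next result covers every such selection rule.

**Theorem 3.** Let $2\le p\le n-2$. Let $\hat\gamma(W,s)$ be measurable and even in $s$, with values in a countable subset of $(0,\infty)$. Then $\operatorname{sign}(d^Tf_{\hat\gamma}(W)s)$ is strictly dominated.

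*Proof:* See Appendix D.

**Remark 1.** The gain constructed in Theorems 1 and 3 may be very small. The dominating rule is not claimed to be ridge, so these results are consistent with the experiments in [7].

### E. Asymptotic Performance

For $p\ge n$, the loss of NL-RLDA persists in the limit. Add the test point to the sample covariance matrix by setting $A=S+dd^T/N$. Appendix E shows that the NL-RLDA score is exactly a positive multiple of
$$d^T(A-\tau_*I)(A+\gamma I)^{-2}m$$
for a data-dependent scalar $\tau_*$. Although (3) is positive semidefinite, the classifier thus gives negative weight to the eigenvectors of $A$ with eigenvalues below $\tau_*$. We reverse those signs.

Let $\alpha_1,\dots,\alpha_{N+1}$ be the nonzero eigenvalues of $A$. Define the *rectified classifier*
$$\delta^{\rm R}=\operatorname{sign}\big(d^T|A-\hat\tau I|(A+\gamma I)^{-2}m\big),\qquad
\hat\tau=\frac{\sum_j\alpha_j(\alpha_j+\gamma)^{-2}}{\sum_j(\alpha_j+\gamma)^{-2}},\tag{7}$$
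where the absolute value acts on eigenvalues. Write $\delta^{\rm NL}=\operatorname{sign}(d^Tf_\gamma(S)m)$. For a constant $B>1$, we assume:

- **Assumption 1** (dimension): $n\le p\le Bn$.
- **Assumption 2** (covariance): $B^{-1}I\preceq\Sigma\preceq BI$.
- **Assumption 3** (means): $B^{-1}\le\|\mu\|\le B$.

**Theorem 4.** Let both classifiers use the same $\gamma$, chosen from a fixed finite subset of $(0,\infty)$ by any measurable function of the training sample. There are $\epsilon>0$ and $n_*$, depending only on $B$ and that subset, such that
$$\varepsilon_y(\delta^{\rm R})\le\varepsilon_y(\delta^{\rm NL})-\epsilon,\qquad y=\pm1,$$
for all $n\ge n_*$ and all parameters satisfying Assumptions 1–3.

*Proof:* See Appendix E.

**Remark 2.** No assumption is made on the direction of $\mu$. The improvement holds even when $\mu$ is a leading eigenvector of $\Sigma$, where suppressing small sample eigenvalues seems most natural.

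### F. Summary of the proposed classifier

- **Training phase:** Compute $m$, $\bar m$ and $S$, and select $\gamma$ as for NL-RLDA.
- **Testing phase:** Form $A$ and evaluate (7).

A direct implementation uses a thin singular value decomposition of $(Y,d)$, at a cost of $O(pn^2)$ per test point.

## IV. Performance Evaluation

We evaluate the limits in closed form for $\Sigma=I$, $\|\mu\|=\nu$ and $p/n\to c\ge1$. Let $F_c$ be the Marchenko–Pastur law. The measure $x\,dF_c(x)$ is the law of $1+c+\sqrt c\,Z$, where $Z$ is semicircular with unit variance. The measures $\rho$ and $\omega$ of Appendix E are $\nu^2$ and $\nu^2+4c$ times this measure.

As $\gamma\to\infty$, the threshold $\tau$ of Appendix E tends to $c$. With $D=\nu^2/(2\sqrt{\nu^2+4c})$, formula (15) gives
$$\varepsilon^{\rm NL}\to\Phi\Big(-\frac{D}{\sqrt{1+c}}\Big),\qquad
\varepsilon^{\rm R}\to\Phi\Big(-\frac{D\,\mathbb E|1+\sqrt cZ|}{\sqrt{1+c}}\Big).$$
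Rectification multiplies the standardized margin by at least $\sqrt c\,\mathbb E|Z|=8\sqrt c/(3\pi)$, which is unbounded in $c$.

For any fixed $\gamma$, the margin of NL-RLDA is $D\int f_\gamma\,dF_c\big/(\int f_\gamma^2\,dF_c)^{1/2}$. Since $f_\gamma(0)=0$ and $F_c((0,\infty))=1/c$, this is at most $D/\sqrt c$. For $\nu^2=9$, the limiting errors are:

| $c$ | NL-RLDA, $\gamma\to\infty$ | Lower bound for any $\gamma$ | Rectified, $\gamma\to\infty$ |
|---|---|---|---|
| 2 | 26.4% | 22.0% | 18.5% |
| 4 | 34.4% | 32.6% | 22.8% |

The nearest-mean rule, with margin $D$, does better still for this particular population. The advantage of (7) is that its improvement holds throughout Assumptions 1–3.

## V. Conclusion

For $n>2p$, the admissible continuous RLDA estimators are the positive multiples of determinantal ones. Whenever the sample covariance matrix is invertible, ridge is the only admissible scalar filter, and NL-RLDA is strictly dominated even after grid tuning. In the singular proportional regime, a change of signs improves it uniformly by a constant margin.

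We have not determined whether every determinantal estimator is admissible for $p+2\le n\le2p$. By Theorem 2, each is at least a limit of admissible estimators. The finite-sample characterization for $p>n-2$ and the case of unbalanced classes are also not settled here.

## Appendix A: Mathematical Tools

**Lemma 1** ([19]–[21]). Suppose Assumptions 1–3 hold, $p/N$ converges, and the empirical spectral distribution of $\Sigma$ converges.

1. The empirical law of the $N$ nonzero eigenvalues of $S$ converges weakly in probability to a compactly supported law $F$ with no atom at zero. Its Stieltjes transform $\chi(z)=\int(x-z)^{-1}dF(x)$ extends continuously from the upper half-plane to $(0,\infty)$, where $F$ has density $\operatorname{Im}\chi/\pi$.
2. For $t>0$ and $\kappa(t)=1/\chi(-t)$, the following limits hold in probability:
$$\frac1N\operatorname{tr}[\Sigma(S+tI)^{-1}]\to\frac{\kappa(t)}t-1,$$
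$$\mu^T\big[t(S+tI)^{-1}-\kappa(t)(\Sigma+\kappa(t)I)^{-1}\big]\mu\to0.$$

**Lemma 2** ([22, Sec. 5.7]). Let $GL_p$ act on polynomials of a symmetric matrix through $W\mapsto R^TWR$. Every finite-dimensional invariant subspace is generated by its highest weight vectors. Up to scalars, these have the form $\prod_k\Delta_k^{j_k}$, where $\Delta_k$ is the leading principal minor of order $k$ and the $j_k$ are nonnegative integers.

We also use three elementary facts.

- **(F1)** Let $G$ have $k$ independent $\mathcal N(0,C)$ columns. By Cauchy–Binet, a minor of $GG^T$ of order $r\le k$ has expectation $k!/(k-r)!$ times the corresponding minor of $C$.
- **(F2)** For a standard Gaussian $p\times n$ matrix $X$ with $p\le n$, Bartlett's decomposition gives $\mathbb E\det(XX^T)^{-r}<\infty$ when $r<(n-p+1)/2$.
- **(F3)** A multi-affine polynomial that is nonnegative on the positive orthant has nonnegative coefficients. To see this, send the variables in one monomial to infinity and set the others to zero.

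## Appendix B: Proof of Theorem 1

Call a function of $(W,s,d)$ *odd* if it is odd in $s$ and odd in $d$.

**Lemma 3.** Let $p\le n-2$ and let $\delta(W,s,d)$ be an odd classifier with values $\pm1$ almost everywhere. Suppose its values at the two points (4) differ for a set of $(V,a,b)$ of positive measure. Then $\delta$ is strictly dominated.

*Proof.* Use the coordinates $(T,u,v)$, where $u=s+\eta d$ and $v=s-\eta d$. This change of variables has constant Jacobian. Let $\mathcal D$ be the open set on which $W\succ0$, and put
$$j(W)=\det(W)^{(N-p-1)/2},\qquad L=e^{-\operatorname{tr}(\Omega T)/2}\big[\cosh(\theta^Tu)-\cosh(\theta^Tv)\big].$$
For a bounded function $\phi$, define its odd part by
$$\phi^o(W,s,d)=\frac14\sum_{\sigma_1,\sigma_2=\pm1}\sigma_1\sigma_2\,\phi(W,\sigma_1s,\sigma_2d).$$
By (1) and the Wishart density,
$$y\,\mathbb E_y\phi^o=C'\int_{\mathcal D}\phi\,j\,L\;dT\,du\,dv,\tag{8}$$
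where $C'>0$ does not depend on $y$.

Let $J_t(T,u,v)=(T,tu,-v)$. The map $J_1$ exchanges the two points (4), and each of them depends diffeomorphically on $(V,a,b)$. The hypothesis therefore gives a compact set $K_0$ of positive measure such that $K_0\cup J_1K_0\subset\mathcal D$, with $\delta=1$ on $K_0$ and $\delta=-1$ on $J_1K_0$.

Dilations act continuously on $L^1$. Hence $K=K_0\cap J_t^{-1}J_1K_0$ has positive measure for some $t>1$. Define
$$\phi=\frac{t^{-p}\mathbf 1_{J_tK}-\mathbf 1_K}{j(W)}.$$
This function is bounded and satisfies $\phi\delta\le0$. Since $\delta$ is odd, $\phi^o\delta\le0$, and $|\delta|=1$ wherever $\phi^o\ne0$. Thus $\delta'=\delta+\epsilon\phi^o$ is a classifier for small $\epsilon>0$. It does not depend on the unknown parameters.

The map $J_t$ multiplies volume by $t^p$, so (8) gives
$$\varepsilon_y(\delta)-\varepsilon_y(\delta')=\frac{\epsilon C'}2\int_Ke^{-\operatorname{tr}(\Omega T)/2}\big[\cosh(t\theta^Tu)-\cosh(\theta^Tu)\big]\,dT\,du\,dv.$$
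This is positive for every $\theta\ne0$ and zero for $\theta=0$. ∎

*Proof of part 1.* Suppose $\delta_H$ is not strictly dominated. Lemma 3 and continuity give
$$\big(b^TH(V+naa^T)a\big)\big(a^TH(V+nbb^T)b\big)\ge0$$
for all $V,a,b$. Replace $b$ with $tb$, divide by $t^2$, and let $t\to0$. The linear forms $b\mapsto b^TH(V+naa^T)a$ and $b\mapsto b^TH(V)a$ then have a nonnegative product everywhere. They are therefore proportional, which is (5). ∎

*Proof of part 2.* Minors are affine in rank-one directions. For a determinantal $P=\nabla\Psi$, we thus have
$$\Psi(W+aa^T)=\Psi(W)+a^TP(W)a.$$
Differentiating in $a$ gives
$$P(W+aa^T)a=P(W)a,\tag{9}$$
so $\Lambda P$ satisfies (5). We prove the converse in four steps.

*Step 1: A scalar normalization.* For $a\ne0$, write $H(W+aa^T)a=r(W,a)H(W)a$, and set $r(W,0)=1$. Taking the inner product with $a$ shows that $r$ is positive and continuous. For $t,t'\ge0$,
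$$r(W,\sqrt{t+t'}\,a)=r(W,\sqrt t\,a)\;r(W+taa^T,\sqrt{t'}\,a).\tag{10}$$
Using the symmetry of $H$, evaluate $b^TH(W+aa^T+bb^T)a$ by removing the two updates in either order. This gives
$$r(W+bb^T,a)\,r(W,b)=r(W+aa^T,b)\,r(W,a)\tag{11}$$
when $b^TH(W)a\ne0$, and then for all $a,b$ by continuity.

Choose vectors $a_i$ such that the matrices $a_ia_i^T$ form a basis of the symmetric matrices. For $W_0\succ0$ and $t_i>0$, define
$$\Lambda\Big(W_0+\sum_it_ia_ia_i^T\Big)=\prod_i r\Big(W_0+\sum_{l<i}t_la_la_l^T,\ \sqrt{t_i}\,a_i\Big).$$
By (11), the order of the updates does not matter. By (10),
$$\Lambda(W+ta_ia_i^T)=r(W,\sqrt t\,a_i)\,\Lambda(W).$$
These coordinate neighborhoods cover $\mathbb S_{++}$, and two local solutions have a locally constant ratio. Since the cone is simply connected, a global positive continuous solution exists.

Put $P=H/\Lambda$, and let $r$ now denote its multiplier. Equations (10) and (11) still hold, and $r(W,\sqrt t\,a_i)=1$.

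*Step 2: The multiplier is one.* Taking $a=\sqrt t\,a_i$ in (11) shows that $r(W,b)$ is constant along every coordinate direction. It is therefore independent of $W$. By (10) and continuity, for each $b\ne0$ there is a real number $q(b)$ with
$$P(W+tbb^T)b=e^{tq(b)}P(W)b,\qquad t\ge0.$$

Let $\tilde P(W)=\int P(W+V)\varphi(V)\,dV$, where $\varphi$ is a smooth probability density with compact support in $\mathbb S_{++}$. Then $\tilde P$ is smooth and positive definite, and satisfies the same identity. At any fixed $W$,
$$q(b)\,b=\tilde P(W)^{-1}\,D\tilde P(W)[bb^T]\,b.$$
The coordinates $c_i(b)$ of the right side are cubic forms. Since $p\ge2$ and $b_1c_2=b_2c_1$, the polynomial $c_1$ is divisible by $b_1$. Hence $q$ is a quadratic form, that is, a linear function of $bb^T$. It vanishes at every $a_i$, so $q=0$. Thus $P$ satisfies (9).

*Step 3: A potential exists.* In the sense of distributions, put
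$$K(a,b;c,e)=a^TDP\big[\tfrac12(ce^T+ec^T)\big]b.$$
This expression is multilinear and symmetric within each pair. Equation (9) says that $K(a,b;b,b)=0$. Differentiating in $b$ in the direction $a$ gives
$$K(a,a;b,b)=-2K(a,b;a,b)=K(b,b;a,a).$$
Rank-one matrices span the symmetric matrices, so the continuous one-form $\operatorname{tr}(P\,dW)$ is closed. The cone is convex, and therefore $P=\nabla\Psi$ for a $C^1$ function $\Psi$.

*Step 4: The potential is a combination of minors.* By (9), $\Psi$ is affine along every direction $bb^T$. It is locally multi-affine in the coordinates of Step 1, and hence agrees on the connected cone with one polynomial.

The polynomials that are affine in all these directions form a finite-dimensional $GL_p$-invariant space. A highest weight vector $\prod_k\Delta_k^{j_k}$ in this space is affine in $W_{11}$, so $\sum_kj_k\le1$. By Lemma 2, the space is generated by constants and the $\Delta_k$. By Cauchy–Binet, all its elements are linear combinations of minors. ∎

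## Appendix C: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* In each case we may take $H(W)=P(W+\Gamma)$ with $P$ determinantal. Here $\Gamma=0$ in case 1, and $P$ is the adjugate in case 3. Applying (9) twice gives
$$\delta_H=\operatorname{sign}\big(d^TP(V)s\big),\qquad V=T+\Gamma.$$

*Step 1: A matrix inequality.* Suppose $\delta'$ has both errors at most those of $\delta_H$ at every parameter. For $\Sigma\preceq I$ and each label separately, average over an $\mathcal N(0,I-\Sigma)$ distribution for the mean of $\zeta$. Then $\zeta$ is standard Gaussian.

Let $\Delta(X)$ be the average of $\delta'-\delta_H$ over this standard Gaussian $\zeta$. We obtain $y\,\mathbb E_y\Delta\ge0$ for all $y$, all $\theta$ and all $\Omega\succeq I$. Summing over $y$ and $\pm\theta$ in (1) gives
$$\int\Delta(X)\,e^{-\operatorname{tr}(\Omega T)/2}\sinh(\theta^Ts)\sinh(\eta\,\theta^Td)\,dX\ge0.$$
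Take the quadratic term as $\theta\to0$, and add the resulting inequalities over directions. For every $M\succeq0$ and $\Omega\succeq I$,
$$\int\Delta(X)\,e^{-\operatorname{tr}(\Omega T)/2}\,d^TMs\;dX\ge0.\tag{12}$$

*Step 2: A positive integral representation.* We construct matrices $M(G)\succeq0$, indexed by $G\in\mathbb R^{p\times k}$, such that
$$\int M(G)\,e^{-\operatorname{tr}(G^TVG)/2}\,dG=(2\pi)^{pk/2}\det(V)^{-1-k/2}P(V)\tag{13}$$
for all $V\succ0$. In case 3, take $k=1$ and $M(G)=GG^T$.

In the other cases take $k=p$, and split $P=\sum_{j=0}^{p-1}P_j$ into homogeneous parts. The entries of $P_j$ are combinations of minors of order $j$. For any vectors $a,v_1,\dots,v_p$, the polynomial $a^TP(\sum_it_iv_iv_i^T)a$ is multi-affine and nonnegative on the orthant. By (F3), each $P_j$ is positive semidefinite on the closed cone.

By Jacobi's complementary minor identity, the entries of $R_j(U)=\det(U)P_j(U^{-1})$ are combinations of minors of $U$ of order $p-j$. By continuity, $R_j(U)\succeq0$ for all $U\succeq0$. Set
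$$M(G)=\sum_{j=0}^{p-1}\frac{j!}{p!}\,R_j(GG^T).$$
If the columns of $G$ are independent $\mathcal N(0,V^{-1})$, then (F1) gives
$$\mathbb EM(G)=\sum_jR_j(V^{-1})=\frac{P(V)}{\det V}.$$
This is (13).

*Step 3: Integration.* Apply (12) with $\Omega=I+GG^T$ and $M=M(G)$. Integrating against $e^{-\operatorname{tr}(G^T\Gamma G)/2}\,dG$ gives
$$\int\Delta(X)\,e^{-\operatorname{tr}T/2}\det(V)^{-1-k/2}\,d^TP(V)s\;dX\ge0.\tag{14}$$
Since $|d^TMs|\le\operatorname{tr}(MT)$, Fubini's theorem applies if
$$\int e^{-\operatorname{tr}T/2}\det(V)^{-1-k/2}\operatorname{tr}[P(V)T]\,dX<\infty.$$
This holds in each case:

1. Since $n$ is even, $n\ge2p+2$. Thus $1+p/2<(n-p+1)/2$, and (F2) and Hölder's inequality apply.
2. We have $\det V\ge\det\Gamma>0$.
3. The integrand is at most $p\,e^{-\operatorname{tr}T/2}\det(T)^{-1/2}$, and (F2) applies.

Finally, $(\delta'-\delta_H)\,d^TP(V)s\le0$ pointwise, and the score is nonzero almost everywhere. Inequality (14) forces $\delta'=\delta_H$ almost everywhere. ∎

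*Proof of Corollary 1.* For part 1, take $\Psi$ from Theorem 1 and average $\Psi(OWO^T)$ over the orthogonal group. Its gradient is still a positive multiple of $H$. On diagonal matrices the average is symmetric and multi-affine, so it equals $\sum_kc_ke_k$. Applying (F3) to a partial derivative gives $c_k\ge0$ for $k\ge1$. The converse follows from (9).

For part 2, replace $W$ with $tW$ and let $t\to\infty$. Then $H\parallel\nabla e_k$, where $k$ is the largest index with $c_k>0$. These rules are admissible by Theorem 2. They are distinct because, as the eigenvalues approach $(0,1,\dots,1)$, the ratio $\partial_2e_k/\partial_1e_k$ tends to $(p-k)/(p-1)$.

For part 3, admissibility implies the form in part 1. Fix all eigenvalues except the first two. Then
$$\frac{f(\lambda_1)}{f(\lambda_2)}=\frac{\alpha+\beta\lambda_2}{\alpha+\beta\lambda_1}$$
for constants $\alpha,\beta\ge0$, which gives the stated form.

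For part 4, normalize so that $\alpha+\beta=1$, and let primes denote values at $W+aa^T$. Condition (5) and Sherman–Morrison give
$$(\alpha'I+\beta'W)^{-1}a\parallel(\alpha I+\beta W)^{-1}a.$$
If $a$ is not an eigenvector of $W$, this forces $\beta'=\beta$. Such pairs $(W,a)$ are dense. Thus $\beta$ is constant along all rank-one directions, and hence constant.

The converses in parts 3 and 4 follow from cases 2 and 3 of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

Suppose the classifier is not strictly dominated. By Lemma 3 and Fubini's theorem, there is a nonscalar $V\succ0$ for which its decisions at the two points (4) agree for almost all $(a,b)$.

Put $w_\gamma(a)=f_\gamma(V+naa^T)a$. This map is analytic and is nonzero for $a\ne0$. Let $E_\gamma$ be the set of Lebesgue density points of
$$\{a:\hat\gamma(V+naa^T,a)=\gamma\}.$$
These countably many sets cover almost all of $\mathbb R^p$. Fix $\gamma$ for which $E_\gamma$ has positive measure, and define
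$$\mathcal M=\{(a,b):a\ne0,\ b^Tw_\gamma(a)=0\}.$$
This is a vector bundle over $\mathbb R^p\setminus\{0\}$, and so is a connected analytic manifold.

The projection $(a,b)\mapsto b$ is a submersion on $\mathcal M$ wherever $Dw_\gamma(a)^Tb\ne0$. That holds for small $a$ and nonzero $b$, and hence almost everywhere by analyticity. Submersions pull null sets back to null sets. Consequently, $\mathcal M\cap(E_\gamma\times E_{\gamma'})$ has positive measure in $\mathcal M$ for some $\gamma'$.

At every point of this intersection, $a^Tw_{\gamma'}(b)=0$. Otherwise this function has constant sign nearby. The function $b^Tw_\gamma(a)$ has nonzero gradient, so it has the opposite sign on a set of density $1/2$. The selected parameters equal $(\gamma,\gamma')$ on a set of density one. The two decisions would then differ on a set of positive measure.

By analyticity, $a^Tw_{\gamma'}(b)=0$ throughout $\mathcal M$. Scaling $b$ to zero gives $w_\gamma(a)\parallel f_{\gamma'}(V)a$. Scaling $a$ to zero then gives $f_\gamma(V)a\parallel f_{\gamma'}(V)a$. Therefore
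$$f_\gamma(V+aa^T)a\parallel f_\gamma(V)a\qquad\text{for every }a.$$

With $Q=(V+\gamma I)^{-1}$, Sherman–Morrison and (3) give
$$f_\gamma(V+aa^T)a=\frac{f_\gamma(V)a}{1+a^TQa}+\frac{\gamma\,a^TQ^2a}{(1+a^TQa)^2}\,Qa.$$
It follows that $Qa\parallel VQ^2a$, and hence $a\parallel Va$, for every $a$. This contradicts the choice of a nonscalar $V$. ∎

## Appendix E: Proof of Theorem 4

Consider any sequence of parameters satisfying the assumptions, with $n\to\infty$. We find a subsequence on which, for each grid value $\gamma$, the difference of the errors conditional on the training sample converges in probability to a positive constant. The grid is finite, so the expected difference then has positive lower limit for every selection rule. This suffices, since failure of the theorem would give a sequence on which the expected difference has upper limit at most zero.

Pass to a subsequence on which Lemma 1 applies and the spectral measure of $\Sigma$ in the direction $\mu$ converges to a measure $\Pi$. Its total mass is at least $B^{-2}$.

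*Step 1: Two positive measures.* The function
$$z\longmapsto\int\frac{\chi(z)}{1+\sigma\chi(z)}\,d\Pi(\sigma)$$
is analytic off $[0,\infty)$ and real on the negative axis. It is asymptotic to $-\Pi(\mathbb R)/z$, and its imaginary part is
$$\operatorname{Im}\chi(z)\int|1+\sigma\chi(z)|^{-2}\,d\Pi(\sigma).$$
It is therefore the Stieltjes transform of a finite positive measure $\rho$ on $[0,\infty)$. By Lemma 1, $\rho$ has positive density at every point of $(0,\infty)$ where $F$ does.

Let $\mathbb P_0$ be the law obtained by centering $d$ and leaving the training sample unchanged. Under $\mathbb P_0$, the vector $d$ is exchangeable with the columns of $Y$, and $m$ is independent of them. For bounded $h$, even if $h$ depends on $A$, this gives
$$\mathbb E_0\big(d^Th(A)m\big)^2=\frac N{N+1}\,\mathbb E_0\,m^TAh(A)^2m.\tag{$*$}$$

Define $\omega_n$ by $\int h\,d\omega_n=\mathbb E_0\,m^TAh(A)m$. These measures have bounded mass and first moment. On a further subsequence they converge weakly to a finite measure $\omega$.

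Since $\mu^T\Sigma^{-1}\mu\le B^3$, the likelihood ratio of $\mathbb P_y$ to $\mathbb P_0$ has bounded second moment. Thus $\mathbb P_y(E)\le C\,\mathbb P_0(E)^{1/2}$ for every event $E$.

*Step 2: The limiting score.* We claim that, for continuous $h$ on $[0,\infty)$ vanishing at infinity, the conditional law of the score given the training sample satisfies
$$d^Th(A)m\ \Longrightarrow\ \mathcal N\Big(\frac y2\int h\,d\rho,\ \int h^2\,d\omega\Big)\quad\text{in probability}.\tag{15}$$

First take a finite sum $h(x)=\sum_lc_l/(x+t_l)$ with $t_l>0$. Put $q(t)=d^T(S+tI)^{-1}d/N$. Under $\mathbb P_0$, its conditional variance is $O(1/n)$, so Lemma 1 gives $1+q(t)\to\kappa(t)/t$. Sherman–Morrison gives
$$d^T(A+tI)^{-1}=\frac{d^T(S+tI)^{-1}}{1+q(t)}.\tag{16}$$
Define the training-dependent vector
$$w_h=\sum_l\frac{c_lt_l}{\kappa(t_l)}(S+t_lI)^{-1}m.$$
The variables $d^T(S+t_lI)^{-1}m$ have bounded fourth moments, and $q\ge0$. Hence $d^Th(A)m-d^Tw_h\to0$ in $L^2(\mathbb P_0)$. By $(*)$, $\mathbb E\,w_h^T\Sigma w_h\to\int h^2d\omega$.

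View $w_h^T\Sigma w_h$ as a function of the standard Gaussian variables generating $Y$ and $m$. Since $\|(S+tI)^{-1}Y/\sqrt N\|\le t^{-1/2}$, its gradient has norm at most $C_h(1+\|m\|^2)/\sqrt n$. The Gaussian Poincaré inequality gives $w_h^T\Sigma w_h\to\int h^2d\omega$ in probability.

Also, $\mu^T(S+tI)^{-1}(m-\mu)=O_P(n^{-1/2})$. Lemma 1 therefore gives
$$\mu^Tw_h\to\sum_lc_l\int\frac{d\Pi(\sigma)}{\sigma+\kappa(t_l)}=\int h\,d\rho.$$
The variable $d^Tw_h$ is conditionally Gaussian, so the comparison with $\mathbb P_0$ proves (15) for these $h$. Cauchy–Schwarz also gives
$$\Big(\int h\,d\rho\Big)^2\le B^3\int h^2\,d\omega.\tag{17}$$

By partial fractions and Stone–Weierstrass, these finite sums are uniformly dense in $C_0[0,\infty)$. By $(*)$, a uniform error of size $\epsilon$ in $h$ changes the score by $O(\epsilon)$ in $L^2(\mathbb P_0)$. This extends (15) and (17) to all of $C_0[0,\infty)$.

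We may also replace $h$ in the score with a function $\hat h$ depending on $A$, provided $\|\hat h-h\|_\infty\to0$ in $\mathbb P_0$-probability. To see this, apply $(*)$ to $(\hat h-h)\mathbf 1\{\|\hat h-h\|_\infty\le\epsilon\}$.

*Step 3: The comparison.* Put $k(\gamma)=\gamma(1+q(\gamma))$. This function is concave, and
$$k'(\gamma)=1+d^Tf_\gamma(S)d/N\ge1.$$
Equations (3) and (16) give the exact identity
$$d^Tf_\gamma(S)m=k'(\gamma)\,d^T(A-\tau_*I)(A+\gamma I)^{-2}m,\qquad\tau_*=\frac{k(\gamma)}{k'(\gamma)}-\gamma.$$
The concave functions $k$ converge pointwise in probability to the smooth function $\kappa$, so their derivatives converge too. Hence
$$\tau_*\to\tau:=\frac{\kappa(\gamma)}{\kappa'(\gamma)}-\gamma=\frac{\int x(x+\gamma)^{-2}\,dF(x)}{\int(x+\gamma)^{-2}\,dF(x)}.$$
Lemma 1 and eigenvalue interlacing give $\hat\tau\to\tau$ as well.

Let $g(x)=(x-\tau)/(x+\gamma)^2$. After division by $k'(\gamma)$, the NL-RLDA score is affine in $\tau_*$ with a tight coefficient. Its limit is therefore (15) with $h=g$. The rectified score has the limit (15) with $h=|g|$. The two limiting variances are equal.

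The number $\tau$ is the mean of an atomless probability measure equivalent to $F$. Thus $F((0,\tau))>0$, and Step 1 gives $\rho((0,\tau))>0$. Consequently,
$$\int|g|\,d\rho>\int g\,d\rho.$$
Applying (17) to $|g|$ shows that $v^2=\int g^2d\omega$ is positive. For either label, the difference of conditional errors converges in probability to
$$\Phi\Big(-\frac{\int g\,d\rho}{2v}\Big)-\Phi\Big(-\frac{\int|g|\,d\rho}{2v}\Big)>0.\qquad∎$$
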